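# Diagonally Tuned Momentum SGD as Full-Covariance Bayesian Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

The tuning parameters of constant-step stochastic gradient descent (SGD) can serve as variational parameters, because they determine its stationary distribution. Known rules that match a general Gaussian posterior in $D$ dimensions, without injected noise, tune a dense matrix. Working in the Ornstein–Uhlenbeck model of SGD, we ask how many parameters are really needed. (1) A momentum coefficient shared by all coordinates never worsens the approximation, but in well-specified models it leaves diagonal tuning at mean-field accuracy. (2) One momentum coefficient per coordinate and one overall learning rate suffice to approximate the full posterior arbitrarily well, for every positive-definite Hessian and noise covariance. The coefficients can be learned with $O(D)$ memory. (3) When the noise covariance is not diagonal, the best Kullback–Leibler divergence among diagonal tunings with relaxation time at most $\tau$ is of exact order $\tau^{-2}$. (4) Strongly correlated posteriors require a momentum coefficient *greater than one*. In a well-specified two-dimensional model, this happens exactly when the squared posterior correlation exceeds $1/2$. (5) Among semialgebraic families with bounded friction, the count of $D+1$ parameters is optimal.

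**Keywords:** approximate Bayesian inference, variational inference, momentum, stochastic differential equations, thermostats

## 1 Introduction

When its learning rate is held fixed, SGD keeps fluctuating around the optimum. Mandt, Hoffman, and Blei (2017) proposed using these fluctuations as approximate posterior samples. They chose the tuning parameters to minimize the Kullback–Leibler (KL) divergence from the stationary distribution to the posterior.

Their analysis leaves a wide gap between cheap and accurate tunings. A dense preconditioner, with $D(D+1)/2$ entries, recovers a Gaussian posterior exactly. A diagonal one can be far worse: on their protein data, the two divergences are 1.8 and 678.4. They also conclude that momentum only rescales the stationary covariance, which would make it useless for closing the gap. This leads us to two questions:

- Can SGD reproduce all $D(D+1)/2$ entries of the posterior covariance with $O(D)$ tuning parameters, using no randomness except its minibatches?
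- If so, how many parameters does it need, and how slowly must it mix?

A count of equations suggests that the first answer is no. The count is misleading when momentum is heavy. The iterates then behave like $D$ lightly damped oscillators with different frequencies. Correlations between different oscillators average out, however strongly their driving noises are correlated. Only $D$ variances remain, each set by a balance between noise and damping. Matching them to the posterior gives $D$ linear equations, which we can solve with $D$ damping coefficients. Some coefficients may be negative, but every oscillator is still damped, so the process is stable.

Our contributions are as follows.

1. We show that shared momentum does change the shape of the stationary distribution, and that the change always lowers the KL divergence (Theorem 1).
2. We prove that coordinatewise momentum approximates the full posterior arbitrarily well. The ratios between learning rates need no tuning and can be drawn at random (Theorem 2). A coordinatewise feedback rule finds the momentum coefficients (Theorem 3).
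3. We prove that no diagonal tuning has a better exponent in the tradeoff between accuracy and mixing (Theorem 4).
4. We give a sharp collinearity threshold beyond which some momentum coefficient must exceed one (Theorem 5).
5. We show that $D$ parameters do not suffice, even if they control dense matrices (Theorem 6).

Section 3 sets up the model. Section 4 contains the positive results and Section 5 the lower bounds. Section 6 solves an example in closed form.

## 2 Related Work

Our results draw on stochastic optimization, scalable MCMC, and the theory of vibrations.

*Stationary distributions of SGD.* Liu, Ziyin, and Ueda (2021) derive the exact discrete-time covariance equation for a shared momentum coefficient, and also allow a matrix learning rate. Their equation already contains the term through which momentum affects the shape. What Theorem 1 adds is monotonicity. Yaida (2019) derives fluctuation–dissipation identities for SGD, in the spirit of our Lemma 1. Negrea et al. (2022) justify Ornstein–Uhlenbeck limits for large datasets and use them to select matrix preconditioners. To our knowledge, these works and their successors do not obtain general posterior covariances from diagonal tuning.

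*Scalable MCMC.* Correlated gradient noise is usually either dominated by injected noise (Welling and Teh, 2011) or offset using an estimate of its covariance (Ahn et al., 2012; Chen et al., 2014; Shang et al., 2015). Thermostats instead adapt the friction to the observed kinetic energy (Jones and Leimkuhler, 2011; Ding et al., 2014). Gan et al. (2015) use one thermostat per coordinate, and our feedback rule is a windowed form of theirs. Sekkat and Stoltz (2023) bound the bias of thermostats in terms of the part of the noise covariance that the friction cannot represent. We show that, for Gaussian targets, the bias can vanish while that part stays fixed and no noise is injected.

*Vibrations and inverse eigenvalue problems.* Treating lightly damped modes separately goes back to Rayleigh. It also underlies weak-coupling formulas for harmonic chains (Matsuda and Ishii, 1970). Freitas, Grinfeld, and Knight (1997) study stability when the damping is indefinite. Lemma 3 is a quantitative form of these classical ideas. The matrix in our linear system is, up to scaling, the Jacobian of the multiplicative inverse eigenvalue problem (Friedland, 1977). We include a short proof of its generic invertibility.

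## 3 The Continuous-Time Limit with Coordinatewise Momentum

We first describe the algorithm and its diffusion limit, and then derive the identities used in the rest of the paper.

### 3.1 Problem Setup

Let $\mathcal L(\theta)$ be the negative log-joint probability divided by the number of observations $N$, where $\theta\in\mathbb R^D$ and $D\ge2$. Let $\hat g_S$ be its stochastic gradient from a minibatch of size $S$. SGD with momentum iterates

$$
v_{t+1}=(I-\mu)v_t-\epsilon\,\hat g_S(\theta_t),\qquad \theta_{t+1}=\theta_t+v_{t+1}. \tag{1}
$$

We allow the learning rate $\epsilon$ and the damping $\mu$ to be matrices. When both are diagonal, a step costs $O(D)$ beyond the gradient, and $1-\mu_{ii}$ is the *momentum coefficient* of coordinate $i$. We use the local model of Mandt et al. (2017).

**Assumption 1.** Up to a constant, $\mathcal L(\theta)=\frac12\theta^\top A\theta$ with $A\succ0$.

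**Assumption 2.** The gradient noise is Gaussian and independent across steps, with mean zero and covariance $C/S$, where $C=BB^\top\succ0$.

We call the model *well specified* if $C=A$.

### 3.2 Momentum SGD as an Ornstein–Uhlenbeck Process

Set $h=2S/N$ and write

$$
\epsilon=h^2M^{-1},\qquad \mu=hM^{-1}\Gamma,\qquad x=\sqrt N\,\theta,\qquad w=\sqrt N\,v/h .
$$

A *tuning* is a pair of symmetric matrices: a mass $M\succ0$ and a friction $\Gamma$. It is *diagonal* if both are. With time step $h$, Eq. 1 discretizes

$$
dx=w\,dt,\qquad M\,dw=-(\Gamma w+Ax)\,dt+\sqrt2\,B\,dW. \tag{2}
$$

One unit of time is half a pass through the data. The posterior of $x$ is $\mathcal N(0,A^{-1})$.

The eigenvalues of the drift in Eq. 2 are the roots of

$$
p(s)=\det(A+s\Gamma+s^2M).
$$

A tuning is *stable* if all roots have negative real part. Its *relaxation time* is then $\tau=1/\min_{p(s)=0}(-\operatorname{Re}s)$, and $x$ has a stationary distribution $\mathcal N(0,\Sigma)$. If $\alpha_1,\dots,\alpha_D$ are the eigenvalues of $A\Sigma$, the divergence from this distribution to the posterior is

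$$
\mathrm{KL}=\tfrac12\sum_j(\alpha_j-1-\log\alpha_j). \tag{3}
$$

A *normal mode* is a nonzero solution of $Au=\lambda Mu$. We can choose modes $u_1,\dots,u_D$ with $u_k^\top Au_l=\delta_{kl}$, and then $\sum_ku_ku_k^\top=A^{-1}$. We write $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm.

**Lemma 1 (Stationarity identities).** *For a stable tuning, let $X=\mathbb E[wx^\top]$ and $V=\mathbb E[ww^\top]$ in the stationary state. Then $X^\top=-X$, and*

$$
MV=\Gamma X+A\Sigma, \tag{4}
$$

$$
A\Sigma\Gamma+\Gamma\Sigma A+MXA-AXM=2C. \tag{5}
$$

*Moreover, for every normal mode $u$,*

$$
u^\top A\Sigma\Gamma u=u^\top Cu,\qquad\text{and}\qquad \operatorname{Tr}(\Sigma\Gamma)=\operatorname{Tr}(A^{-1}C). \tag{6}
$$

**Proof.** Apply Itô's formula to $xx^\top$, $Mwx^\top$, and $Mww^\top M$, and take stationary expectations. This gives $X+X^\top=0$, Eq. 4, and

$$
\Gamma VM+MV\Gamma+MXA-AXM=2C.
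$$

Substitute Eq. 4 and its transpose $VM=-X\Gamma+\Sigma A$. The terms $\pm\Gamma X\Gamma$ cancel, leaving Eq. 5.

For a normal mode, $u^\top MXAu=\lambda(Mu)^\top X(Mu)=0$, and likewise $u^\top AXMu=0$. This proves the first part of Eq. 6. Summing it over $u_1,\dots,u_D$ proves the second. ∎

*Discussion of the limit.* Our theorems concern Eq. 2. Let $F$ and $\Xi$ be its drift and diffusion matrices. The rescaled recursion has transition matrix $I+hF+O(h^2)$ and innovation covariance $h\Xi+O(h^2)$. For a fixed stable tuning, it is therefore stable when $h$ is small. Its covariance equation, divided by $h$, is an $O(h)$ perturbation of the invertible continuous-time equation. Hence the discrete algorithm has stationary covariance $\Sigma+O(S/N)$ in the variable $x$.

## 4 Momentum as Approximate Inference

We now treat the momentum coefficients as variational parameters, first with one shared coefficient and then with one per coordinate.

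### 4.1 Shared Momentum

A shared coefficient corresponds to $M=m\Gamma$ with $\Gamma\succ0$. Then $\mu=(h/m)I$, and the effective preconditioner $\mu^{-1}\epsilon=h\Gamma^{-1}$ does not depend on $m$. We use $m=0$ to denote SGD with this preconditioner and no momentum.

**Theorem 1 (Shared momentum).** *Fix $\Gamma\succ0$. For $0\le m<m'$,*

$$
\mathrm{KL}(m')\le\mathrm{KL}(m)\le\tfrac12\left[\operatorname{Tr}(\Gamma^{-1}C)-\log\det(\Gamma^{-1}C)-D\right]. \tag{7}
$$

*Both inequalities are equalities if $A\Gamma^{-1}C=C\Gamma^{-1}A$, and both are strict otherwise. If $C=A$, then $\Sigma=\Gamma^{-1}$ for every $m$.*

**Proof.** These tunings are stable, because each root of $p$ solves $z^*(A+s\Gamma+s^2M)z=0$ for some $z\ne0$, an equation with positive coefficients.

Change coordinates so that $\Gamma=I$ and $A=\operatorname{diag}(\lambda_k)$. The antisymmetric part of Eq. 4 gives $X=\frac12(\Sigma A-A\Sigma)$. By Eq. 5, the matrix $Z_m=A^{1/2}\Sigma A^{1/2}$ has entries

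$$
(Z_m)_{kl}=\frac{2\sqrt{\lambda_k\lambda_l}}{\lambda_k+\lambda_l}\cdot\frac{C_{kl}}{1+mr_{kl}},\qquad
r_{kl}=\frac{(\lambda_k-\lambda_l)^2}{2(\lambda_k+\lambda_l)}. \tag{8}
$$

This also holds at $m=0$, where $A\Sigma+\Sigma A=2C$. It proves the claims for the commuting case and for $C=A$.

The Cauchy matrix $[1/(\lambda_k+\lambda_l)]$ is positive semidefinite. So the first factor in Eq. 8 is a correlation matrix. Next,

$$
e^{-tr_{kl}}=e^{-t\lambda_k/2}\exp\!\Big(\frac{2t\lambda_k\lambda_l}{\lambda_k+\lambda_l}\Big)e^{-t\lambda_l/2}
$$

is a correlation matrix for $t\ge0$, by the Schur product theorem. The same is then true of

$$
\frac1{1+mr_{kl}}=\int_0^\infty e^{-t}e^{-tmr_{kl}}\,dt
\qquad\text{and}\qquad
\frac{1+mr_{kl}}{1+m'r_{kl}}=\frac m{m'}+\frac{1-m/m'}{1+m'r_{kl}} .
$$

Thus each of the steps $C\mapsto Z_m\mapsto Z_{m'}$ is an entrywise product with a correlation matrix. The spectrum of such a product is majorized by the original spectrum (Bapat and Sunder, 1985). Convexity of the summands in Eq. 3 gives Eq. 7.

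The summands are strictly convex, so equality in either step forces equal spectra, and hence equal Frobenius norms. Each multiplier is less than one when $\lambda_k\ne\lambda_l$. Equality therefore forces $C_{kl}=0$ for all such pairs, which is the commutation condition. ∎

The right side of Eq. 7 is, up to constants, the objective that Mandt et al. minimize. By Theorem 1 it is the worst-case divergence over all Hessians, so their rule $\Gamma=\operatorname{diag}(C)$ is minimax among diagonal preconditioners.

Their conclusion that momentum preserves the shape holds in the commuting case only. Their Appendix D drops the term corresponding to $XA-AX$ on the grounds that it is both symmetric and antisymmetric, but it is in general only symmetric.

In a well-specified model, Theorem 1 shows that diagonal preconditioning with shared momentum gives exactly the mean-field Gaussian family. To do better, the coefficients must differ across coordinates.

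### 4.2 One Momentum Coefficient per Coordinate

Fix a positive diagonal matrix $M_0$, which sets the ratios between the learning rates. We consider the tunings

$$
M=mM_0,\qquad \Gamma=M_0G,\qquad G=\operatorname{diag}(\gamma),\qquad m>0,\ \gamma\in\mathbb R^D. \tag{9}
$$

This family has $D+1$ parameters. Its momentum coefficients are $1-h\gamma_i/m$.

Let $K=M_0^{-1/2}AM_0^{-1/2}$ and $\tilde C=M_0^{-1/2}CM_0^{-1/2}$. Let $K$ have eigenvalues $\omega_k^2$, with $\omega_k>0$, and orthonormal eigenvectors $o_k$. Define

$$
Q_{ki}=(o_k)_i^2,\qquad b_k=o_k^\top\tilde Co_k,\qquad d_k=o_k^\top Go_k=(Q\gamma)_k .
$$

Here $b_k>0$ measures the noise entering mode $k$, and $d_k$ measures its damping. The matrix $Q$ is doubly stochastic. We call $M_0$ *admissible* if the $\omega_k$ are distinct and $Q$ is invertible.

**Lemma 2 (Generic learning rates).** *For every $A\succ0$, Lebesgue-almost every $M_0$ is admissible.*

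**Proof.** Write $M_0^{-1}=\operatorname{diag}(e)$. The entries $(K^r)_{ii}=((\operatorname{diag}(e)A)^r)_{ii}$ are polynomials in $e$. They also equal $\sum_k\omega_k^{2r}Q_{ki}$. Hence

$$
q_D(e):=\det\big[(K^r)_{ii}\big]_{0\le r<D,\;1\le i\le D}=\det Q\,\prod_{k<l}(\omega_l^2-\omega_k^2)
$$

is a polynomial, and $M_0$ is admissible exactly when $q_D(e)\neq0$.

We show by induction that $q_D$ is not identically zero, starting from $q_1=1$. At $e_D=0$, the last column of the determinant is $(1,0,\dots,0)^\top$. Expanding along it gives $q_D=\pm\det(K')\,q_{D-1}$, where $K'$ and $q_{D-1}$ are formed from the leading principal submatrix of $A$. Both factors are nonzero polynomials. ∎

The next lemma makes the decoupling of the modes quantitative. Its proof is in Appendix A.

**Lemma 3 (Heavy momentum).** *Suppose that the $2D$ numbers $\pm\omega_k$ are separated by at least $g>0$, and that $d:=\min_kd_k>0$. Put $\beta=\|G\|$ and*

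$$
T=\sum_k\frac{b_k}{d_k}\,o_ko_k^\top .
$$

*If $m\ge64D\beta^4/(gd)^2$, the tuning in Eq. 9 is stable and $\tau\le5m/d$. The stationary covariances of $K^{1/2}M_0^{1/2}x$ and of $M^{1/2}w$ each differ from $T$, in operator norm, by at most*

$$
\frac{12\beta^2\,\|GT+TG-2\tilde C\|_F}{g^2\,d\,m}. \tag{10}
$$

The lemma requires only that each mode be damped. It allows individual $\gamma_i$ to be negative.

**Theorem 2 (Diagonal tuning recovers the posterior).** *Let $A,C\succ0$, let $M_0$ be admissible, and set $\gamma^*=Q^{-1}b$. For all sufficiently large $m$, the tuning in Eq. 9 with $\gamma=\gamma^*$ is stable, and*

$$
\tau=O(m),\qquad \|\Sigma-A^{-1}\|=O(m^{-1}),\qquad \mathrm{KL}=O(m^{-2}).
$$

**Proof.** This choice gives $d_k=b_k>0$ for every $k$, so Lemma 3 applies with $T=I$. The covariance of $K^{1/2}M_0^{1/2}x$ is similar to $A\Sigma$, and it equals $I$ exactly when $\Sigma=A^{-1}$. Thus $\Sigma-A^{-1}=O(1/m)$, and every $|\alpha_j-1|$ is bounded by Eq. 10. Eq. 3 gives the bound on the divergence. ∎

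The friction $\Gamma$ stays fixed as $m$ grows, so the mismatch $C-\Gamma$ never becomes small. Its effect on $\Sigma$ vanishes because it has zero diagonal in the basis of normal modes.

*Dependence on the dimension.* The constants depend on the frequency gap $g$ and on $\|Q^{-1}\|$. For a Hessian in random orientation, the latter is polynomial in $D$ even with a single scalar learning rate.

**Corollary 1.** *Let $A$ have fixed distinct eigenvalues and a Haar-distributed eigenbasis, and take $M_0=I$. Let $C$, which may depend on $A$, satisfy $\kappa^{-1}I\preceq C\preceq\kappa I$. For $\varepsilon,\xi\in(0,1)$, with probability at least $1-\xi$ some tuning in Eq. 9 has*

$$
\mathrm{KL}\le\varepsilon^2\qquad\text{and}\qquad\tau\le\operatorname{poly}(D,\kappa,1/g,1/\xi)/\varepsilon .
$$

**Proof.** Appendix B shows that $\|Q^{-1}\|\le10^6D^{13}\xi^{-4}$ with probability at least $1-\xi$. At $\gamma^*$ we have $d\ge1/\kappa$ and $\beta\le\kappa\sqrt D\,\|Q^{-1}\|$. Choose $m$ large enough for Lemma 3 to apply and for Eq. 10 to be at most $\varepsilon/(2\sqrt D)$. ∎

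### 4.3 Learning the Momentum Coefficients

The formula for $\gamma^*$ involves an eigendecomposition. We can avoid it by monitoring the kinetic energies $M_{ii}w_i^2$, which equal $Nv_i^2/\epsilon_{ii}$ in the original variables.

> **Algorithm 1: Windowed coordinatewise thermostat**
>
> **Input:** $M_0$, $m$, an initial $\gamma^0\in(0,\infty)^D$, a gain $\eta$, a window length $L$, and a number of rounds $n$.
>
> In each round:
> 1. Continue the process for time $L$ with the current $\gamma$, and record the time average $\hat T_i$ of $M_{ii}w_i^2$.
> 2. Set $\gamma_i\leftarrow\gamma_i+\eta(\hat T_i-1)$ for every $i$, without clipping at zero.

The algorithm stores $O(D)$ numbers and forms no estimate of $A$ or $C$.

**Theorem 3 (Self-tuning).** *Fix $A,C\succ0$, an admissible $M_0$, and $\gamma^0$. For every sufficiently small $\eta$ there are constants $c,m_0$ with the following property. Fix $m\ge m_0$, $n\ge c\log m$, and any initial state. With probability tending to one as $L\to\infty$, every tuning visited by Algorithm 1 is stable, and the final one has $\mathrm{KL}\le c/m^2$.*

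**Proof.** On the domain $\{\gamma:Q\gamma>0\}$, which contains $\gamma^0$, define

$$
\mathcal F(\gamma)=\sum_k\big[b_k\log(Q\gamma)_k-(Q\gamma)_k\big].
$$

This has the form of the tomography likelihood of Shepp and Vardi (1982). Since $Q$ is invertible, $\mathcal F$ has a negative-definite Hessian, compact convex superlevel sets, and maximizer $\gamma^*$. Since $Q$ is doubly stochastic, $\partial_i\mathcal F=T_{ii}-1$.

Let $\mathcal K=\{\mathcal F\ge\mathcal F(\gamma^0)-1\}$. For large $m$, Lemma 3 holds uniformly on $\mathcal K$. The stationary mean of $M_{ii}w_i^2$ is therefore $T_{ii}+O(1/m)$.

Eq. 13 in Appendix A gives exponential decay of the dynamics, uniformly on $\mathcal K$. A window is a Gaussian process conditionally on its starting state $z$. So, for fixed $m$, the bias and variance of $\hat T_i$ as an estimate of its stationary mean are $O((1+|z|^2)/L)$. The final state of the window has second moment $O(1+|z|^2)$. As $n$ is fixed, with probability tending to one every round that starts in $\mathcal K$ performs an update

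$$
\gamma^+=\gamma+\eta\,(\nabla\mathcal F(\gamma)+e),\qquad |e|\le c_1/m .
$$

Take a compact convex neighborhood $\mathcal K'$ of $\mathcal K$ inside the domain. Choose $\eta$ small enough that steps from $\mathcal K$ with $|e|\le1$ stay in $\mathcal K'$, and that $aI\preceq-\nabla^2\mathcal F\preceq\eta^{-1}I$ on $\mathcal K'$ for some $a>0$. Then

$$
\mathcal F(\gamma^+)\ge\mathcal F(\gamma)+\tfrac\eta2\big(|\nabla\mathcal F(\gamma)|^2-|e|^2\big),\qquad
|\nabla\mathcal F(\gamma)|^2\ge2a\big(\mathcal F(\gamma^*)-\mathcal F(\gamma)\big).
$$

By induction,

$$
\mathcal F(\gamma^*)-\mathcal F(\gamma^j)\le(1-\eta a)^j\big(\mathcal F(\gamma^*)-\mathcal F(\gamma^0)\big)+\frac{c_1^2}{2am^2},
$$

and for large $m$ this bound keeps every iterate in $\mathcal K$. After $O(\log m)$ rounds, strong concavity gives $|\gamma-\gamma^*|=O(1/m)$. Hence $T=I+O(1/m)$, and Lemma 3 and Eq. 3 finish the proof. ∎

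## 5 The Limits of Diagonal Tuning

The construction above mixes more slowly as it becomes more accurate. It may also use momentum above one, and it has $D+1$ parameters. We now show that each of these features is necessary.

### 5.1 Accuracy and Mixing Time

**Theorem 4 (Optimal exponent).** *A stable tuning has $\Sigma=A^{-1}$ if and only if $\Gamma=C$. If $C$ is not diagonal, there is $c_0=c_0(A,C)>0$ such that every stable diagonal tuning satisfies*

$$
\|A\Sigma-I\|_F\ge c_0/\tau .
$$

*Consequently, the infimum of $\mathrm{KL}$ over diagonal tunings with relaxation time at most $\tau$ is $\Theta(\tau^{-2})$ as $\tau\to\infty$.*

**Proof.** If $\Gamma=C$, the moment equations are solved by $\Sigma=A^{-1}$, $X=0$, and $V=M^{-1}$. For the other claims, put $\Delta=A\Sigma-I$ and $c_*=\lambda_{\min}(C)$.

*Step 1: accuracy requires large mass or large friction.* Eq. 5 reads

$$
2(C-\Gamma)=\Delta\Gamma+\Gamma\Delta^\top+MXA-AXM. \tag{11}
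$$

Take its trace against $Z=XMX^\top\succeq0$. The last two terms cancel by cyclicity, so

$$
\operatorname{Tr}\big(Z(C-\Delta\Gamma)\big)=\operatorname{Tr}(Z\Gamma).
$$

By Eq. 4, $\Gamma XM+\Delta M=MVM-M$ is symmetric. Its trace against the antisymmetric matrix $X^\top$ vanishes, which gives $\operatorname{Tr}(Z\Gamma)=-\operatorname{Tr}(\Delta MX^\top)$.

Suppose that $\|\Delta\|_F\|\Gamma\|\le c_*/2$. The last two identities imply

$$
\tfrac12c_*\|XM^{1/2}\|_F^2\le\|\Delta\|_F\,\|M\|^{1/2}\,\|XM^{1/2}\|_F .
$$

Thus $\|XM\|_F\le2\|M\|\|\Delta\|_F/c_*$. Inserting this into Eq. 11 gives

$$
\|C-\Gamma\|_F\le\|\Delta\|_F\big(\|\Gamma\|+2\|A\|\|M\|/c_*\big). \tag{12}
$$

In particular, $\Delta=0$ implies $\Gamma=C$.

*Step 2: large mass or friction produces a small root.* From now on the tuning is diagonal, and $c$ denotes constants depending only on $A$ and $C$. Put $\Lambda=\max(\|\Gamma\|,\|M\|^{1/2})$. We claim that $p$ has a root $s_0$ with $|s_0|\le c/\Lambda$.

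By rescaling $s$, it suffices to consider the compact set of diagonal pairs with $\Lambda=1$ and $M\succeq0$. Expand

$$
p(s)=\sum_{\mathcal J\subseteq\{1,\dots,D\}}\det(A_{\mathcal J^c\mathcal J^c})\prod_{i\in\mathcal J}(s\Gamma_{ii}+s^2M_{ii}).
$$

The term with $\mathcal J=\{i:(\Gamma_{ii},M_{ii})\ne(0,0)\}$ has positive degree, higher than that of every other nonzero term. So $p$ is never constant on this set. By Hurwitz's theorem, the modulus of its smallest root is upper semicontinuous, and hence bounded. This proves the claim, and it follows that $\tau\ge\Lambda/c$.

*Step 3: combining the bounds.* If $\|\Delta\|_F\Lambda>c_*/2$, then $\tau\ge\Lambda/c$ already gives the desired inequality. Otherwise, Eq. 6 gives

$$
\sum_{p(s)=0}\frac{-\operatorname{Re}s}{|s|^2}=\frac{p'(0)}{p(0)}=\operatorname{Tr}(A^{-1}\Gamma)=\operatorname{Tr}(A^{-1}C)-\operatorname{Tr}(A^{-1}\Delta\Gamma)\le c .
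$$

By stability, all summands are positive. Hence $1/\tau\le-\operatorname{Re}s_0\le c|s_0|^2\le c/\Lambda^2$. Eq. 12 now yields

$$
\|C-\operatorname{diag}(C)\|_F\le\|C-\Gamma\|_F\le c\,\|\Delta\|_F(\Lambda+\Lambda^2)\le c\,\tau\|\Delta\|_F .
$$

Finally, Eq. 3 gives $\mathrm{KL}\ge\min(1,\|\Delta\|_F^2)/c$, and Theorem 2 supplies the matching upper bound. ∎

Constant-step stochastic gradient Langevin dynamics also has a covariance error inversely proportional to its relaxation time (Mandt et al., 2017, Section 5.1). Coordinatewise momentum attains the same exponent using minibatch noise alone.

### 5.2 Momentum Greater than One

Call a diagonal tuning *conventional* if it is stable and $\Gamma\succeq0$, so that no momentum coefficient exceeds one. Define

$$
\nu=\min_iA_{ii}(A^{-1})_{ii}.
$$

This is the smallest variance inflation factor of the posterior, that is, the smallest ratio of a marginal variance to the corresponding conditional variance.

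**Theorem 5 (Conventional momentum).** *Let $C=A$.*

*(a) If $\nu>D$, then $\mathrm{KL}$ is bounded away from zero over all conventional tunings. For any $\nu$, each conventional tuning has $\mathrm{KL}\ge\frac12\log\big(\nu/(4D^2)\big)$.*

*(b) For every $D\ge2$ there is an $A$ with $\nu=D$ for which conventional tunings make $\mathrm{KL}$ arbitrarily small.*

*(c) For $D=2$, conventional tunings make $\mathrm{KL}$ arbitrarily small if and only if the posterior correlation $\rho$ satisfies $\rho^2\le1/2$.*

**Proof.** Let $\alpha_-$ and $\alpha_+$ be the smallest and largest eigenvalues of $A\Sigma$. By Eq. 6, $\sum_i\Gamma_{ii}\Sigma_{ii}=D$. All terms are nonnegative and $\Sigma\succeq\alpha_-A^{-1}$, so

$$
\Gamma_{ii}\le\frac{D\,A_{ii}}{\alpha_-\nu}.
$$

Let $u$ be a normal mode with the largest eigenvalue $\lambda$, normalized by $u^\top Au=1$. Since $\lambda\ge A_{ii}/M_{ii}$ for each $i$, we have $\sum_iA_{ii}u_i^2\le\lambda\,u^\top Mu=1$. Therefore

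$$
u^\top\Gamma u\le\frac{D}{\alpha_-\nu}.
$$

Suppose that $\mathrm{KL}\to0$ along a sequence of conventional tunings. Then $A\Sigma\to I$, while $\Gamma$ and $u$ stay bounded. Eq. 6 gives $u^\top\Gamma u\to1$, so $\nu\le D$.

For the quantitative bound, note that $\operatorname{Tr}(\Sigma\Gamma)=D$ implies $\Sigma\Gamma\Sigma\preceq D\Sigma$. By Eq. 6 and the Cauchy–Schwarz inequality,

$$
1=(u^\top A\Sigma\Gamma u)^2\le(u^\top\Gamma u)(u^\top A\Sigma\Gamma\Sigma Au)\le\frac{D^2\alpha_+}{\nu\,\alpha_-}.
$$

Keep only the terms for $\alpha_\pm$ in Eq. 3 and minimize over a common scale factor. This gives

$$
\mathrm{KL}\ge\log\frac{\alpha_++\alpha_-}{2\sqrt{\alpha_+\alpha_-}}\ge\tfrac12\log\frac{\alpha_+}{4\alpha_-},
$$

which proves (a).

For the constructions, write $A^{-1}=RR^\top$ with $R$ lower triangular, and take $M_0=\operatorname{diag}(t^{-1},\dots,t^{-D})$. By the min–max principle, the $k$th smallest eigenvalue $\lambda_k$ of $Au=\lambda M_0u$ is of order $t^k$ as $t\to\infty$. In particular, the eigenvalues are eventually distinct.

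The normalization $\lambda_ku_k^\top M_0u_k=1$ gives $(u_k)_i^2=O(t^{i-k})$. Every limit of the matrix $[u_1,\dots,u_D]$ is therefore a lower triangular factor of $A^{-1}$, and so equals $R$ up to column signs. Apply Lemma 3, first letting $m\to\infty$ and then $t\to\infty$. Since $b_k/d_k=1/(u_k^\top\Gamma u_k)$, the divergence can be made arbitrarily small whenever

$$
\sum_i\Gamma_{ii}R_{ik}^2=1\quad\text{for every }k.
$$

For $D=2$, rescale the coordinates to have unit posterior variances. The rows of $R$ are then $(1,0)$ and $(\rho,\sqrt{1-\rho^2})$, and the solution is

$$
\Gamma=(1-\rho^2)^{-1}\operatorname{diag}(1-2\rho^2,\,1).
$$

This is nonnegative when $\rho^2\le1/2$. Since $\nu=1/(1-\rho^2)$, part (a) gives the converse. This proves (c), and also (b) for $D=2$.

For $D\ge3$, let $\mathbf e_i$ be the standard basis vectors. Give $R$ the first row $\mathbf e_1$, the rows $\mathbf e_1+D^{-1/2}\mathbf e_i$ for $2\le i<D$, and the last row $(1,\dots,1)$. Then $\Gamma=\operatorname{diag}(0,\dots,0,1)$ is a solution.

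The $i$th variance inflation factor is the squared length of row $i$ divided by its squared distance from the span of the other rows. For the last row this is $D$. Every other row has length at least one and lies within $D^{-1/2}$ of another row, so its factor is at least $D$. Thus $\nu=D$. ∎

### 5.3 The Number of Tuning Parameters

Say that a family of tunings *reaches the posterior* for $(A,C)$ if it contains a sequence of stable tunings with bounded $\Gamma$ and $\Sigma\to A^{-1}$. Bounded friction means that the effective learning rates do not shrink to zero. It is automatic when $\Gamma\succeq0$, by Eq. 6.

To count parameters, we consider semialgebraic families, meaning those described by finitely many polynomial equations and inequalities. This rules out encoding many parameters in one through a space-filling curve.

**Theorem 6 (Parameter count).** *Fix $A\succ0$. Some family of dimension $D+1$ reaches the posterior for every $C\succ0$. A semialgebraic family of dimension at most $D$ reaches it only for a Lebesgue-null set of $C$. This holds even if the family depends on $A$ and contains dense matrices.*

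**Proof.** The first claim follows from Lemma 2 and Theorem 2.

For the second, we use three standard facts about semialgebraic sets: they admit semialgebraic selections, semialgebraic maps do not increase dimension, and the frontier $\overline{\mathcal Z}\setminus\mathcal Z$ of a nonempty set $\mathcal Z$ has smaller dimension than $\mathcal Z$ (van den Dries, 1998, Chapters 4 and 6).

Stability is a semialgebraic condition, so we may discard the unstable tunings. For each remaining tuning, select semialgebraically a matrix $U=[u_1,\dots,u_D]$ of normal modes with $U^\top AU=I$. Let $\mathcal Z$ be the set of triples $\big(M(I+M)^{-1},\Gamma,U\big)$. It has dimension at most $D$.

If the family reaches the posterior for $C$, a subsequence of the corresponding triples converges to some $z\in\overline{\mathcal Z}$. There are two cases.

If $z\in\mathcal Z$, the limit is itself a stable tuning. By continuity it has $\Sigma=A^{-1}$, so $C=\Gamma$ by Theorem 4. Such matrices $C$ form a set of dimension at most $D<D(D+1)/2$.

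Otherwise $z$ lies in the frontier, which has dimension at most $D-1$. Passing to the limit in Eq. 6 gives $u_k^\top Cu_k=u_k^\top\Gamma u_k$ for every $k$. For each $z$, these are $D$ independent affine conditions on $C$. Such matrices $C$ therefore lie in a set of dimension at most $(D-1)+D(D+1)/2-D$, which is also null. ∎

## 6 A Worked Example

Consider the well-specified model and tuning

$$
A=C=\begin{pmatrix}3&2\sqrt3\\2\sqrt3&7\end{pmatrix},\qquad M=mI,\qquad\Gamma=\operatorname{diag}(-3,13).
$$

Here $\rho^2=4/7$, so conventional tunings cannot approach the posterior. The best diagonal preconditioner with shared momentum has $\mathrm{KL}=\frac12\log(7/3)\approx0.42$.

The eigenvalues of $A$ are $1$ and $9$, and the rows of $Q$ are $(3/4,1/4)$ and $(1/4,3/4)$. The stated friction is thus $\gamma^*=Q^{-1}(1,9)^\top$. Its momentum coefficients are $1+3h/m$ and $1-13h/m$. We have

$$
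p(s)=m^2s^4+10ms^3+(10m-39)s^2+18s+9,
$$

so by the Routh–Hurwitz criterion the tuning is stable exactly when $m>195/16$. Solving Eqs. 4 and 5 in the eigenbasis of $A$ gives

$$
\alpha_\pm=1+\frac{60\,(4\pm\sqrt3)}{16m-195}.
$$

At $m=200$, the divergence is about $0.0035$ and the relaxation time is roughly 200 passes through the data.

## 7 Conclusions

We determined how many tuning parameters momentum SGD needs in order to represent a Gaussian posterior. Exact equality requires the friction to equal the noise covariance. Arbitrarily accurate approximation requires agreement only along the $D$ normal modes, and coordinatewise momentum can provide it. The resulting family is optimal in its number of parameters, and optimal among diagonal tunings in the exponent relating accuracy to mixing time.

These results describe what the variational family can represent in the local Gaussian model. They do not show a practical advantage over samplers that inject noise. For non-quadratic losses, a tuning with negative damping may be stable only near the optimum. We have also bounded the cost polynomially in $D$ only for Hessians in random orientation, and with a large exponent. The best dependence on $D$ for an arbitrary Hessian remains open.

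## Appendix A. The Heavy-Momentum Expansion

We prove Lemma 3. Put $\delta=m^{-1/2}$ and $z=(K^{1/2}M_0^{1/2}x,\;M^{1/2}w)$. In the time variable $\delta t$, the process $z$ has drift matrix $J-\delta\hat G$ and diffusion matrix $2\delta\hat C$, where

$$
J=\begin{pmatrix}0&K^{1/2}\\-K^{1/2}&0\end{pmatrix},\qquad
\hat G=\begin{pmatrix}0&0\\0&G\end{pmatrix},\qquad
\hat C=\begin{pmatrix}0&0\\0&\tilde C\end{pmatrix}.
$$

On symmetric $2D\times2D$ matrices, define

$$
\mathcal AP=JP-PJ,\qquad \mathcal BP=\hat GP+P\hat G,\qquad \mathcal H=\mathcal A-\delta\mathcal B .
$$

The stationary covariance $P$ of $z$ solves $\mathcal HP=-2\delta\hat C$. The operator $\mathcal B$ has norm at most $2\beta$ with respect to either matrix norm.

*The undamped operator.* The operator $\mathcal A$ is skew-adjoint for the Frobenius inner product. Its eigenvalues are differences of the eigenvalues $\pm i\omega_k$ of $J$, so the nonzero ones have modulus at least $g$. Its kernel consists of the matrices $\operatorname{diag}(Y,Y)$ with $Y$ diagonal in the basis $(o_k)$.

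Let $\Pi$ be the orthogonal projection onto this kernel. Then

$$
\Pi\operatorname{diag}(0,Y)=\tfrac12\operatorname{diag}(Y^\circ,Y^\circ),\qquad Y^\circ=\sum_k(o_k^\top Yo_k)\,o_ko_k^\top .
$$

On the orthogonal complement of the kernel, $\mathcal A^{-1}$ exists and has norm at most $1/g$ with respect to $\|\cdot\|_F$.

*Stability.* Let $P_*=I+\delta R$, where $R=\mathcal A^{-1}(\mathcal BI-\Pi\mathcal BI)$. Then $\|R\|_F\le2\sqrt D\,\beta/g$. The hypothesis on $m$, together with $d\le\beta$, gives $\delta\|R\|\le1/4$ and $\delta\|\mathcal BR\|\le d/2$. Since $\Pi\mathcal BI\succeq dI$,

$$
\tfrac34I\preceq P_*\preceq\tfrac54I,\qquad
\mathcal HP_*=-\delta\,\Pi\mathcal BI-\delta^2\mathcal BR\preceq-\tfrac{\delta d}2I\preceq-\tfrac{2\delta d}5P_* . \tag{13}
$$

By Lyapunov's criterion, the eigenvalues of $J-\delta\hat G$ have real part at most $-\delta d/5$. In the original time variable, this gives $\tau\le5m/d$.

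The map

$$
-\mathcal H^{-1}Y=\int_0^\infty e^{t(J-\delta\hat G)}\,Y\,e^{t(J-\delta\hat G)^\top}dt
$$

preserves the semidefinite order. Eq. 13 therefore also gives $\|\mathcal H^{-1}Y\|\le5\|Y\|/(2\delta d)$ for symmetric $Y$.

*Expansion.* Call a matrix *even* if it is block diagonal, and *odd* if its diagonal blocks vanish. The operator $\mathcal A$ exchanges the two types and $\mathcal B$ preserves them. The kernel of $\mathcal A$ consists of even matrices.

Put $P_0=\operatorname{diag}(T,T)$ and

$$
Y_0=\mathcal BP_0-2\hat C=\operatorname{diag}(0,\;GT+TG-2\tilde C).
$$

By the definition of $T$, we have $\Pi Y_0=0$. Hence $P_1=\mathcal A^{-1}Y_0$ exists and is odd. Then $\mathcal BP_1$ is odd, and so is orthogonal to the kernel. Thus $P_2=\mathcal A^{-1}\mathcal BP_1$ exists, with $\|P_2\|_F\le2\beta\|Y_0\|_F/g^2$.

Direct substitution gives

$$
\mathcal H\big(P-P_0-\delta P_1-\delta^2P_2\big)=\delta^3\mathcal BP_2 .
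$$

Consequently,

$$
\|P-P_0-\delta P_1\|\le\delta^2\Big(1+\frac{5\beta}d\Big)\|P_2\|\le\frac{12\beta^2\|Y_0\|_F}{g^2\,d\,m}.
$$

The diagonal blocks of $P_1$ vanish, so this proves Eq. 10. ∎

## Appendix B. Hessians in Random Orientation

Let $O$ be a Haar-distributed orthogonal matrix with rows $o_k^\top$, and let $\sigma$ be the smallest singular value of $Q=[O_{ki}^2]$. We show that

$$
\mathbb P\big(\sigma\le10^{-6}\xi^4D^{-13}\big)\le\xi .
$$

As in Wegner's (1981) estimate, the idea is that $\sigma$ moves quickly under small rotations and so is rarely near zero.

The polynomial $\det Q$ equals one at every diagonal sign matrix. It is thus nonzero on both components of the orthogonal group, and $\sigma>0$ almost surely.

*Rotating two rows.* Rotate rows $k$ and $l$ of $O$ through an angle $\phi$. The sum of rows $k$ and $l$ of $Q$ is unchanged, and their difference $q(\phi)$ is linear in $(\cos2\phi,\sin2\phi)$. Hence $Q^\top Q$ is a constant matrix plus $\frac12q(\phi)q(\phi)^\top$.

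It follows that $\det(Q^\top Q-s^2I)$ is a trigonometric polynomial in $\phi$ of degree at most four. For all but finitely many $s$, it has at most eight zeros per turn. Since $\sigma$ is Lipschitz in $\phi$, the area formula and Haar invariance give

$$
\mathbb E\big[\mathbf 1\{\sigma\le s\}\,|\partial_{kl}\sigma|\big]\le\frac{8s}{2\pi},
$$

where $\partial_{kl}$ is the derivative at $\phi=0$.

If $\sigma<1$, the corresponding unit singular vectors $a,y$, with $Qy=\sigma a$, are orthogonal to the all-ones vector. Put $Y=O\operatorname{diag}(y)O^\top$. Along the rotation, $\sigma\le|Qy|$ with equality at $\phi=0$. So wherever the derivative exists, $|\partial_{kl}\sigma|=2|a_k-a_l||Y_{kl}|$. Summing over $k<l$, for $s<1$ we obtain

$$
\mathbb E\big[\mathbf 1\{\sigma\le s\}\,\|[\operatorname{diag}(a),Y]\|_F\big]\le D^2s. \tag{14}
$$

*A lower bound on the commutator.* A unit vector whose entries sum to zero has a gap of at least $D^{-3/2}$ between two consecutive ordered entries. Replacing a symmetric matrix by its spectral projection above such a gap increases the Frobenius norm of a commutator by a factor of at most $D^{3/2}$. Doing this for both matrices gives

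$$
\|[\operatorname{diag}(a),Y]\|_F\ge D^{-3}\zeta,\qquad
\zeta=\min_{\mathcal I,\mathcal J}\big\|[P_{\mathcal I},\,OP_{\mathcal J}O^\top]\big\|_F .
$$

Here $P_{\mathcal I}$ and $P_{\mathcal J}$ are coordinate projections onto nonempty proper subsets.

By taking complements, and using the symmetry $O\leftrightarrow O^\top$ at the cost of a factor of two, it suffices to treat $|\mathcal I|\le|\mathcal J|=j\le D/2$. Put $H=OP_{\mathcal J}O^\top$ and choose $k\in\mathcal I$. Then

$$
\|[P_{\mathcal I},H]\|_F\ge|P_{\mathcal I^c}H\mathbf e_k|=|H\mathbf e_k|\cdot|(I-H)\mathbf e_k|\cdot|P_{\mathcal I^c}f|,
$$

where $f$ is uniform on the unit sphere of $\mathbf e_k^\perp$.

Each of the three factors is distributed as the length of a projection, of rank at least $j$, of a uniform unit vector in dimension at most $D$. For $r<D^{-1/2}$, such a length is at most $r$ with probability at most $(eDr^2)^{j/2}\le(2r\sqrt D)^j$ (Dasgupta and Gupta, 2003, Lemma 2.2). Take $r=\xi/(50D^{5/2})$. A union bound gives

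$$
\mathbb P(\zeta\le r^3)\le6\sum_{j\ge1}D^{2j}(2r\sqrt D)^j\le\xi/4 .
$$

Combining this with Eq. 14 and Markov's inequality,

$$
\mathbb P(\sigma\le s)\le\xi/4+D^5s/r^3 .
$$

At $s=10^{-6}\xi^4D^{-13}$, the right side is less than $\xi$. ∎

## References

S. Ahn, A. Korattikara, and M. Welling. Bayesian posterior sampling via stochastic gradient Fisher scoring. *ICML*, 2012.

R. B. Bapat and V. S. Sunder. On majorization and Schur products. *Linear Algebra and its Applications*, 1985.

T. Chen, E. Fox, and C. Guestrin. Stochastic gradient Hamiltonian Monte Carlo. *ICML*, 2014.

S. Dasgupta and A. Gupta. An elementary proof of a theorem of Johnson and Lindenstrauss. *Random Structures & Algorithms*, 2003.

N. Ding, Y. Fang, R. Babbush, C. Chen, R. Skeel, and H. Neven. Bayesian sampling using stochastic gradient thermostats. *NeurIPS*, 2014.

P. Freitas, M. Grinfeld, and P. Knight. Stability of finite-dimensional systems with indefinite damping. *Advances in Mathematical Sciences and Applications*, 1997.

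S. Friedland. Inverse eigenvalue problems. *Linear Algebra and its Applications*, 1977.

Z. Gan, C. Chen, R. Henao, D. Carlson, and L. Carin. Scalable deep Poisson factor analysis for topic modeling. *ICML*, 2015.

A. Jones and B. Leimkuhler. Adaptive stochastic methods for sampling driven molecular systems. *Journal of Chemical Physics*, 2011.

K. Liu, L. Ziyin, and M. Ueda. Noise and fluctuation of finite learning rate stochastic gradient descent. *ICML*, 2021. arXiv:2012.03636.

S. Mandt, M. D. Hoffman, and D. M. Blei. Stochastic gradient descent as approximate Bayesian inference. *JMLR*, 2017. arXiv:1704.04289.

H. Matsuda and K. Ishii. Localization of normal modes and energy transport in the disordered harmonic chain. *Progress of Theoretical Physics Supplement*, 1970.

J. Negrea, J. Yang, H. Feng, D. M. Roy, and J. H. Huggins. Tuning stochastic gradient algorithms for statistical inference via large-sample asymptotics. arXiv:2207.12395, 2022.

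I. Sekkat and G. Stoltz. Mini-batching error and adaptive Langevin dynamics. *JMLR*, 2023.

X. Shang, Z. Zhu, B. Leimkuhler, and A. Storkey. Covariance-controlled adaptive Langevin thermostat for large-scale Bayesian sampling. *NeurIPS*, 2015.

L. Shepp and Y. Vardi. Maximum likelihood reconstruction for emission tomography. *IEEE Transactions on Medical Imaging*, 1982.

L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge University Press, 1998.

F. Wegner. Bounds on the density of states in disordered systems. *Zeitschrift für Physik B*, 1981.

M. Welling and Y. W. Teh. Bayesian learning via stochastic gradient Langevin dynamics. *ICML*, 2011.

S. Yaida. Fluctuation-dissipation relations for stochastic gradient descent. *ICLR*, 2019.
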